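# On the impact of running intersection inequalities on branch-and-bound trees for random multilinear optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the maximization over $\{0,1\}^n$ of a random multilinear polynomial of fixed degree $d\ge3$. Monomials appear independently with a common probability, their coefficients are uniform in $[-1,1]$, and $m$ is the expected number of monomials of degree $d$. We ask by how much flower and running intersection inequalities shrink a best-bound search tree that branches on variables. For $m\gg n$, away from finitely many critical orders of magnitude, we prove that with high probability the tree has $2^{n-(1+o(1))s}$ leaves, simultaneously for all branching rules. Here $s=o(n)$ depends on the relaxation and is given by an explicit formula in the expected optimal value. Passing from flower to running intersection inequalities leaves $s$ unchanged if $m\ll n^{9/4}$. It multiplies $s$ by $\sqrt2$ if $n^{9/4}\ll m\ll n^{5/2}$, and by $(3/2)^{1/k}$ at higher noncritical densities, where $k\in\{3,\dots,d\}$ is determined by $m$. At noncritical densities, no fixed level of the Sherali–Adams hierarchy improves the order of magnitude of $s$ over flower inequalities.

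**Keywords** Branch-and-cut · Multilinear polytope · Running intersection inequalities · Random hypergraphs · Average-case analysis

**Mathematics Subject Classification** 90C10 · 90C26 · 90C57 · 60C05

## 1 Introduction

Cutting planes are added to a branch-and-bound algorithm in order to make its tree smaller. Their theory is mostly concerned with other properties, such as defining facets or being easy to separate, while their effect on the tree is measured by experiment. In this paper we compute this effect asymptotically for two families of cuts used in polynomial optimization.

**Multilinear polytopes and their relaxations** The multilinear polytope of a hypergraph $G=(V,E)$ is the convex hull of the binary points satisfying $z_e=\prod_{v\in e}z_v$ for all $e\in E$. Its standard linearization can be strengthened by 2-link inequalities [4], by flower inequalities [5], and by running intersection inequalities [6]. Later additions include extended flower inequalities [13, 16], the complete edge relaxation [8], and spanning-tree inequalities [10]. In [9], Del Pia, Khajavirad and Sahinidis implement running intersection inequalities in `BARON` and report an average reduction of 75% in the number of nodes on random instances. They also observe that the benefit depends on the hypergraph and may vanish on very dense ones. This suggests the question studied here: *at which densities do these inequalities reduce the tree of a random instance, and by how much?*

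**Random instances** We use an independent-sampling version of the box-constrained multilinear instances of [9, Sect. 6.1]. Fix $d\ge3$, let $V=\{1,\dots,n\}$, and let $\nu=\nu(n)\in(0,1]$. Independently for each $e\subseteq V$ with $1\le|e|\le d$, the coefficient $c_e$ is zero with probability $1-\nu$ and is otherwise uniform in $[-1,1]$. We set

$$f(x)=\sum_e c_e\prod_{v\in e}x_v,\qquad \mathrm{OPT}=\max_{x\in\{0,1\}^V}f(x),\qquad m=\nu\binom nd ,$$

and $E=\{e:|e|\ge2,\ c_e\ne0\}$. We write $a\ll b$ for $a=o(b)$. *With high probability* means with probability tending to one as $n\to\infty$. Implied constants may depend on $d$.

**Relaxation bounds on random instances** In [15], the authors study the relative error of the polyhedral relaxation of max-cut on random graphs. In [2], random signs are used to show that the McCormick gap of a bilinear function can exceed its convex hull gap by a factor of order $\sqrt n$. For higher degrees, the closest work is [7], which proves recovery guarantees for the standard and flower relaxations in a planted model of tensor factorization. All of these results concern the root node.

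**Size of branch-and-bound trees** Exponential lower bounds for random knapsack problems go back to [3]. In [11], the authors prove that random binary programs with a fixed number of constraints have trees of polynomial size. In [14], a bound of the form $2^{cn}$ with $c<1$ is obtained for the Sherrington–Kirkpatrick model, using a bounding function that is not a linear program. Worst-case comparisons of branching and cutting are given in [1]. We are not aware of an earlier average-case analysis of the tree size under flower or running intersection inequalities.

**Our contribution** Define the *saving* of a tree with $\ell$ leaves as $n-\log_2\ell$. For $m\gg n$, away from finitely many critical orders of magnitude, we determine the saving of best-bound search under the flower and running intersection relaxations up to a factor $1+o(1)$. We do the same for the standard linearization when $n\ll m\ll n^5$. The estimates hold with high probability for all variable branching rules at once. Table 1 shows the result for $d=3$.

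**Table 1** Savings for random cubic instances

| Range of $m$ | Standard linearization | Flower | Limit of the ratio running intersection / flower |
|---|---|---|---|
| $n\ll m\ll n^2$ | $\Theta(n^{5/4}m^{-1/4})$ | asymptotically the same | $1$ |
| $n^2\ll m\ll n^{9/4}$ | $\Theta(n^{5/4}m^{-1/4})$ | $\Theta(n^{3/4})$ | $1$ |
| $n^{9/4}\ll m\ll n^{5/2}$ | $\Theta(n^{5/4}m^{-1/4})$ | $\Theta(n^{3/4})$ | $\sqrt2$ |
| $n^{5/2}\ll m\le\binom n3$ | $\Theta(n^{5/4}m^{-1/4})$ | $\Theta(n^{7/6}m^{-1/6})$ | $(3/2)^{1/3}$ |

In the third range, for example, the worst branching rule with running intersection inequalities beats the best rule with flower inequalities by a factor $2^{\Theta(n^{3/4})}$. Inequalities with at most two neighbors achieve the full first-order saving. On the other hand, no fixed level of the Sherali–Adams hierarchy improves the order of the saving over flower inequalities. We also show that the root gap can be a misleading indicator: in the second range, running intersection inequalities close twice as much of it as flower inequalities, with the same first-order saving.

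The mechanism is as follows. Almost all binary points have an objective value that is negligible compared to $\mathrm{OPT}$. A typical node is therefore pruned when the relaxation error on its free variables drops below $\mathrm{OPT}$. After variables are fixed and like terms are collected, this error is dominated by the terms of one degree $k$, which may be smaller than $d$. At $m=n^{9/4}$ we have $k=2$, but the surviving cubic terms become numerous enough to impose triangle inequalities on the quadratic ones.

**Organization** In Sect. 2, we define the relaxations and state the main theorem. Sect. 3 gives deterministic bounds for the relaxations over a face of the cube, and Sect. 4 collects the probabilistic estimates. The main theorem is proved in Sect. 5. In Sect. 6, we consider stronger cuts, the root gap, and sparse instances.

## 2 Relaxations and search trees

We identify a node $v$ with the set $\{v\}$ and write $y_e=1-z_e$ for $e\in V\cup E$. The *standard linearization* is

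$$0\le y\le1,\qquad y_v\le y_e\le\sum_{u\in e}y_u\qquad\forall e\in E,\ \forall v\in e. \tag{1}$$

The cuts that we study have the form

$$y_{e_0}\le\sum_{i=1}^q y_{e_i}-\sum_{i\in I}y_{w_i}, \tag{2}$$

where $e_0\in E$, the sets $e_1,\dots,e_q\in V\cup E$ cover $e_0$, $I\subseteq\{2,\dots,q\}$, and $w_i\in e_i\cap(e_1\cup\dots\cup e_{i-1})$. In this notation, the definition of [6, 9] reads as follows.

**Definition 1** Let $e_0\in E$ and $e_1,\dots,e_p\in E\setminus\{e_0\}$, $p\ge1$, and put $Q_i=e_0\cap e_i\cap\bigcup_{1\le j<i}e_j$. Suppose that the sets $e_0\cap e_i$ have at least two nodes each and are pairwise incomparable, and that each $Q_i$ with $i\ge2$ lies in some $e_j$ with $1\le j<i$. Let $e_{p+1},\dots,e_q$ be the nodes of $e_0\setminus(e_1\cup\dots\cup e_p)$, let $I=\{i\le p:Q_i\ne\emptyset\}$, and choose $w_i\in Q_i$ for $i\in I$. Then (2) is a *running intersection inequality* with center $e_0$ and neighbors $e_1,\dots,e_p$. It is a *flower inequality* if $I=\emptyset$.

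A *face* $F=(S,H)$ of the cube is given by a set $S$ of free variables and a set $H$ of variables fixed to one. The remaining variables are fixed to zero. A set $e\subseteq V$ is *live* if $e\subseteq S\cup H$, and its *trace* is then $e\cap S$. We consider four relaxations $P^R(F)$:

- $P^{\mathrm{LP}}(F)$ is defined by (1) and the fixings of $F$.
- $P^{\mathrm{MG}}(F)$ adds to $P^{\mathrm{LP}}(F)$ the equations $z_e=z_{e'}$ for live edges with equal traces. This models a solver that merges like terms after fixing variables.
- $P^{\mathrm{FL}}(F)$ adds to $P^{\mathrm{LP}}(F)$ all flower inequalities.
- $P^{\mathrm{RI}}(F)$ adds to $P^{\mathrm{LP}}(F)$ all running intersection inequalities.

Let $U^R(F)=\max\{c^\top z:z\in P^R(F)\}$. This bound does not increase when $F$ is replaced by a subface.

**Definition 2** A *search tree for $R$* is a binary tree of faces whose root is the cube, and in which the children of a face are obtained by fixing one free variable to zero and to one. We require $U^R(F)\le\mathrm{OPT}$ at every leaf and $U^R(F)\ge\mathrm{OPT}$ at every internal face.

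Best-bound search produces such a tree under any variable branching rule. So does any search order that starts with an optimal incumbent.

For $t\in\mathbb R$, write $t^\pm=\max\{\pm t,0\}$. Let $X_N$ be a sum of $N$ independent copies of $c_e$, and define

$$\mu(N)=\mathbb E X_N^+,\qquad N_j(h)=\sum_{i=0}^{d-j}\binom hi,\qquad \lambda_j=\nu N_j(\lfloor n/2\rfloor),\qquad \mu_j=\mu\big(N_j(\lfloor n/2\rfloor)\big).$$

Thus $\lambda_j=\Theta(m/n^j)$ for $1\le j\le d$. We also put $\Lambda=\mathbb E\,\mathrm{OPT}$ and $B=\sqrt{mn}$. We say that the *effective degree* is $k\in\{2,\dots,d\}$ if

$$n^{k-1/(k-1)}\ll m\ll n^{k+1-1/k}. \tag{3}$$

The first ranges are $n\ll m\ll n^{5/2}$ for $k=2$ and $n^{5/2}\ll m\ll n^{11/3}$ for $k=3$.

**Theorem 1** *Suppose that the effective degree is $k$. Let*

$$\kappa_{\mathrm{MG}}=1-\frac1k,\qquad \kappa_{\mathrm{FL}}=\frac12,\qquad \kappa_{\mathrm{RI}}=\begin{cases}1/2&\text{if }k=2\text{ and }m\ll n^{9/4},\\ 1/4&\text{if }k=2\text{ and }m\gg n^{9/4},\\ 1/3&\text{if }k\ge3.\end{cases}$$

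*Let $R\in\{\mathrm{MG},\mathrm{FL},\mathrm{RI}\}$ be such that $\kappa_R$ is defined, and put*

$$s_R=\left(\frac{k!\,\Lambda}{\kappa_R\,\mu_k}\right)^{1/k}=\Theta\left(n\Big(\frac{n}{\min\{m,n^k\}}\Big)^{1/(2k)}\right).$$

*For each fixed $\varepsilon>0$, with high probability every search tree for $R$ has saving between $(1-\varepsilon)s_R$ and $(1+\varepsilon)s_R$.*

*Whenever $n\ll m\ll n^5$, the same conclusion holds for $R=\mathrm{LP}$ with $s_{\mathrm{LP}}=4\sqrt{\Lambda/\lambda_2}=\Theta(n^{5/4}m^{-1/4})$.*

Merging like terms thus accounts for the change in the order of the saving, while the cuts determine its constant. The ratios between the savings do not depend on $\Lambda$.

## 3 The relaxations over a face of the cube

In this section the coefficients are arbitrary and a face $F=(S,H)$ is fixed. For $A\subseteq S$, let $C_A$ be the sum of $c_e$ over the live sets with trace $A$. By (1), we have $z_e=0$ if $e$ is not live, $z_e=1$ if $e$ is live with empty trace, and $z_e=z_v$ if $e$ is live with trace $\{v\}$.

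Given $z\in P^{\mathrm{FL}}(F)$ and a nonempty set $A\subseteq S$, define

$$\bar z_A=\max\{z_e:e\in V\cup E,\ e\supseteq A\},$$

with $\bar z_A=0$ if there is no such $e$. Choosing a neighbor of largest value is also the idea behind the separation system of [9]. Note that $\bar z_{\{v\}}=z_v$ and that $\bar z_A$ is nonincreasing in $A$.

**Lemma 1** *Let $z\in P^{\mathrm{FL}}(F)$, let $e_0$ be a live edge with trace $T$, and let $u,v\in T$ be distinct. Then $z_{e_0}=\bar z_T$ and*

$$\bar z_{T\setminus u}+z_u-\bar z_T\le1. \tag{4}$$

*If $z\in P^{\mathrm{RI}}(F)$ and $|T|\ge3$, then also*

$$\bar z_{T\setminus v}+\bar z_{\{u,v\}}-z_u-\bar z_T\le0. \tag{5}$$

*Proof* Recall that $y_w=0$ for $w\in e_0\setminus T$. Every $e\in V\cup E$ that meets $e_0$ satisfies

$$y_{e_0}\le y_e+\sum_{w\in T\setminus e}y_w. \tag{6}$$

Indeed, this is trivial if $e=e_0$, it follows from (1) if $|e\cap e_0|=1$, and otherwise it is a flower inequality with one neighbor. Taking $e$ to attain $\bar z_T$ gives $z_{e_0}\ge\bar z_T$, and hence equality. Taking $e$ to attain $\bar z_{T\setminus u}$ gives (4).

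Let $e_1$ attain $\bar z_{T\setminus v}$ and let $e_2$ attain $\bar z_{\{u,v\}}$. Both contain $u$, and (5) reads $y_{e_0}\le y_{e_1}+y_{e_2}-y_u$. If one of them contains $T$, we apply (6) to it and (1) to the other. Otherwise $e_0\cap e_1$ and $e_0\cap e_2$ are incomparable, have at least two nodes each, and cover $T$. The claim is then a running intersection inequality with two neighbors. □

**Lemma 2** *Let $2\le k\le d$, and let $(R,\kappa)$ be $(\mathrm{MG},1-1/k)$, $(\mathrm{FL},1/2)$ or, if $k\ge3$, $(\mathrm{RI},1/3)$. Each $k$-set $T\subseteq S$ has a family $\mathcal A(T)$ of at most $k$ nonempty proper subsets, not depending on $c$, such that*

$$U^R(F)-C_\emptyset\le\kappa\sum_{|T|=k}C_T^-+\sum_{0<|A|<k}\Big|\sum_{T:A\in\mathcal A(T)}C_T\Big|+\sum_{|A|\notin\{0,k\}}|C_A|. \tag{7}$$

*Proof* Let $z\in P^R(F)$. For $R=\mathrm{MG}$, define $\bar z_A$ instead as the common value of the live members of $V\cup E$ with trace $A$, or zero if there are none. In all three cases $c^\top z=C_\emptyset+\sum_{A\ne\emptyset}C_A\bar z_A$.

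Let $u,v$ be the two smallest nodes of $T$. The family $\mathcal A(T)$ consists of all singletons in $T$ for MG, of $T\setminus u$ and $\{u\}$ for FL, and of $T\setminus u$, $T\setminus v$ and $\{u,v\}$ for RI. Let $L_T$ be the average of $\bar z_A$ over $A\in\mathcal A(T)$. If $C_T\ne0$, then $T$ is the trace of a live edge, and

$$0\le L_T-\bar z_T\le\kappa .$$

The lower bound holds because $\bar z_T\le\bar z_A$ for $A\in\mathcal A(T)$. The upper bound follows by combining $\bar z_T\ge0$ with (1) for MG, with (4) for FL, and with the sum of (4) and (5) for RI. Hence $C_T\bar z_T\le\kappa C_T^-+C_TL_T$ for every $T$. We sum over $T$, collect the coefficient of each $\bar z_A$ in $\sum_TC_TL_T$, and use $0\le\bar z\le1$. □

Next we construct feasible points. Given numbers $\zeta_A$ for $A\subseteq S$ with $\zeta_\emptyset=1$, set $z_e=\zeta_{e\cap S}$ if $e$ is live and $z_e=0$ otherwise. Call a pair in $S$ *blocked* if it lies in a live edge whose trace has at least three nodes.

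**Lemma 3** *Let $2\le k\le d$, let $\zeta_A=0$ for $|A|>k$, and choose $\zeta_T\in\{0,\kappa\}$ for each $k$-set $T$. In each of the following cases, $z$ lies in $P^{\mathrm{MG}}(F)$.*

*(a) $\kappa=1-1/k$, and $\zeta_A=\kappa$ for $0<|A|<k$.*

*(b) $\kappa=1/2$, and $\zeta_A=1/2$ for $0<|A|<k$.*

*(c) $k\ge3$, $\kappa=1/3$, $\zeta_v=2/3$ for $v\in S$, and $\zeta_A=1/3$ for $1<|A|<k$.*

*(d) $k=2$, $\kappa=1/4$, and $\zeta_v=1/2$ for $v\in S$.*

*(e) $k=2$, $\kappa=1/2$, $\zeta_v=1/2$ for $v\in S$, and $\zeta_T=0$ for every blocked pair $T$.*

*Moreover, $z$ satisfies all inequalities (2) in cases (c) and (d), those with $I=\emptyset$ in case (b), and those with all $w_i\in e_0$ in case (e).*

*Proof* The definition of $z_e$ makes sense for every subset $X$ of $V$, and $y(X)=1-z_X$ is nondecreasing in $X$. Hence all constraints of $P^{\mathrm{MG}}(F)$ hold, except possibly $y_e\le\sum_{u\in e}y_u$. In case (a) this inequality is clear if $e$ is not live, and otherwise it reads $y_e\le|e\cap S|/k$, which holds. In the other cases it is an instance of (2) with $I=\emptyset$, so it remains to prove the last statement. We claim that

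$$y(X\cup Y)\le y(X)+y(Y)-y(W)\qquad\text{if }W\subseteq X\cap Y,\ |W|\le1. \tag{8}$$

In case (b) we claim this only for $W=\emptyset$, and in case (e) only for subsets $X,Y$ of a live edge $e_0$.

If $X$ or $Y$ is not live, or if their traces are nested, then $y(X\cup Y)=\max\{y(X),y(Y)\}$, and (8) follows by monotonicity. Suppose then that both are live with incomparable, hence nonempty, traces. If $y(W)=0$, the right-hand side is at least one, unless we are in case (c) and both traces are singletons, where both sides equal $2/3$. If $y(W)>0$, the traces meet, so each has at least two nodes. The right-hand side is then at least $\frac23+\frac23-\frac13$ in case (c), and at least $\frac34+\frac34-\frac12$ in case (d). In case (e) the trace of $e_0$ has at least three nodes, so $y(X)=y(Y)=1$. This proves (8).

In cases (b)–(d), inequality (2) follows by applying (8) successively with $X=e_1\cup\dots\cup e_{i-1}$ and $Y=e_i$, and then using monotonicity. In case (e) with $e_0$ live, we do the same with the sets $e_0\cap e_i$. Finally, by monotonicity and induction on $q$, the right-hand side of (2) is at least $\max_iy_{e_i}$. This maximum is one if $e_0$ is not live. □

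In cases (a)–(d), choosing $\zeta_T=\kappa$ exactly when $C_T>0$ gives

$$c^\top z-C_\emptyset=\kappa\sum_{|T|=k}C_T^++\sum_{0<|A|<k}\zeta_AC_A. \tag{9}$$

In case (e) we obtain the same expression with the blocked pairs omitted.

## 4 Probabilistic estimates

**Lemma 4** *We have $\mu(N)=\Theta(\min\{\nu N,\sqrt{\nu N}\})$, and $\mu(N)\sim\nu N/4$ if $\nu N\to0$. If $1\le N\le N'$, then $\mu(N)\le\mu(N')\le(N'/N)\mu(N)$.*

*Proof* Put $\lambda=\nu N$. By symmetry, $2\mu(N)=\mathbb E|X_N|\le\min\{\lambda/2,\sqrt\lambda\}$. Since $\mathbb EX_N^2=\lambda/3$ and $\mathbb EX_N^4\le\lambda+\lambda^2$, Hölder's inequality gives

$$\mathbb E|X_N|\ge(\mathbb EX_N^2)^{3/2}(\mathbb EX_N^4)^{-1/2}=\Omega\big(\lambda/\sqrt{1+\lambda}\big).$$

The event that exactly one summand is nonzero shows that $\mu(N)\ge\lambda(1-\lambda)/4$. The last statement follows from Jensen's inequality, since partial sums satisfy $\mathbb E[X_{N'}\mid X_N]=X_N$ and $\mathbb E[X_N\mid X_{N'}]=(N/N')X_{N'}$. □

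In particular, $s_{\mathrm{FL}}\sim s_{\mathrm{LP}}$ for $n\ll m\ll n^2$, as stated in Table 1. Define $\sigma_j=(B/\mu_j)^{1/j}$. By Lemma 4,

$$\sigma_j=\Theta(n/\sqrt{\tau_j}),\qquad\text{where }\tau_j=\big(\min\{m,n^j\}/n\big)^{1/j}. \tag{10}$$

**Lemma 5** *Suppose that the effective degree is $k$ and $s=\Theta(\sigma_k)$. Then $\sqrt n\ll s\ll n$, we have $s^j\mu_j=o(B)$ for $j\in\{1,\dots,d\}\setminus\{k\}$, and $\sqrt{s^{2k-1}\lambda_k}=o(B)$.*

*Proof* We first show that $\tau_j\ll\tau_k$ for $j\ne k$. For $j<k$ we have $\tau_j\le n^{1-1/(k-1)}\ll\tau_k$ by the lower bound in (3). For $j>k$ we have $\tau_j\le(m/n)^{1/(k+1)}$. This is $o((m/n)^{1/k})$ because $m\gg n$, and it is $o(n^{1-1/k})$ by the upper bound in (3). The smaller of these two quantities is $\tau_k$.

It follows that $s^j\mu_j=B(s/\sigma_j)^j=o(B)$ and that $s\ll\sigma_1=\Theta(n)$. Also, $\tau_k\le n^{1-1/k}$ gives $s\gg\sqrt n$. By Lemma 4,

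$$\sqrt{s^{2k-1}\lambda_k}=\Theta\Big(B\big/\sqrt{s\min\{\lambda_k,1\}}\Big),$$

so it remains to show that $s\lambda_k\to\infty$. For $k\ge3$, (3) gives $\lambda_k\gg n^{-1/2}$. For $k=2$, (10) gives $s\lambda_2=\Omega((m/n)^{3/4})$. □

**Lemma 6** *Let $g$ be a function of $N$ of the coefficients that is $K$-Lipschitz in the $\ell_1$ norm. Then, for $t>0$,*

$$\mathbb P\big(|g-\mathbb Eg|\ge Kt\big)\le2\exp\big(-t^2/(2\nu N+4t)\big).$$

*Proof* Freedman's inequality [12] states that a martingale starting at zero, with increments at most $a$ in absolute value and conditional variances summing to at most $b$, reaches $t$ with probability at most $\exp(-t^2/(2b+2at))$. Reveal the coefficients one at a time. Given the past, an increment of the Doob martingale of $g/K$ has the form $\phi(c_e)-\mathbb E\phi(c_e)$, where $\phi$ is 1-Lipschitz. It is bounded by 2, and its variance is at most $\mathbb E(\phi(c_e)-\phi(0))^2\le\nu$. □

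Call $x\in\{0,1\}^V$ *$\delta$-typical* if $|\sum_vx_v-n/2|\le\delta n$ and $|f(x)|\le\delta B$.

**Lemma 7** *If $m\gg n$, then $\Lambda=\Theta(B)$. For each fixed $\delta>0$ there is $\eta>0$ such that, with high probability, $|\mathrm{OPT}-\Lambda|\le\delta B$ and at most $2^{(1-\eta)n}$ binary points are not $\delta$-typical.*

*Proof* Since $B=o(m)$, Lemma 6 shows that for fixed $t>0$ and large $n$, each of the events $|f(x)|\ge tB$ and $|\mathrm{OPT}-\Lambda|\ge tB$ has probability at most $2e^{-t^2n/5}$. Only an exponentially small fraction of the binary points have $|\sum_vx_v-n/2|>\delta n$. Taking $t=\delta$ and applying Markov's inequality to the number of atypical points gives the second statement. Taking $t=2$ and a union bound over $x$ gives $\mathrm{OPT}\le2B$ with high probability, and hence $\Lambda=O(B)$.

For the lower bound, write $f(x)=\sum_vx_vg_v(x_1,\dots,x_{v-1})$, where $g_v$ involves the coefficients of the sets whose largest node is $v$. Set $x_v=1$ for $v\le n/2$. For the remaining $v$ in increasing order, set $x_v=1$ exactly when $g_v>0$. The terms with $v\le n/2$ have mean zero. Given the previous choices, each later $g_v$ is a sum of at least $N_1(\lfloor n/2\rfloor)$ independent coefficients. Therefore $\Lambda\ge n\mu_1/2=\Omega(B)$. □

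Lemma 7 and (10) give the orders of magnitude of $s_R$ stated in Theorem 1.

## 5 Size of the search trees

Throughout this section $R$ and $m$ are as in Theorem 1, and for $R=\mathrm{LP}$ we put $k=2$. For a face with $|S|=s$ and $|H|=h$, define

$$M_{\mathrm{LP}}(F)=\frac18\binom s2\nu N_2(h),\qquad M_R(F)=\kappa_R\binom sk\mu(N_k(h))\quad\text{for }R\ne\mathrm{LP}.$$

The next proposition estimates the bound on all relevant faces simultaneously, which is why the branching rule will not matter.

**Proposition 1** *Let $s=s(n)=\Theta(s_R)$ be an integer and fix $\gamma>0$. With high probability,*

$$|U^R(F)-f(x)-M_R(F)|\le\gamma B$$

*for every face $F$ with $|S|=s$ and $|H|\ge n/4$, and every vertex $x$ of $F$.*

*Proof* Fix $F$ and $x$. Say that an event holds *with overwhelming probability* if it fails with probability $e^{-\omega(n)}$, uniformly in $F$ and $x$. There are at most $4^n$ pairs $(F,x)$, and $\gamma$ is arbitrary. It therefore suffices to prove the estimate with overwhelming probability and with $O(\gamma B)$ in place of $\gamma B$.

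In all cases $1\ll s\ll n$, so the number $N$ of coefficients $c_e$ with $e\cap S\ne\emptyset$ satisfies $\nu N=o(m)$. Since $B=o(m)$ and $B^2=mn$, Lemma 6 gives:

$(\ast)$ *If $g$ is an $O(1)$-Lipschitz function of these coefficients, then $|g-\mathbb Eg|\le\gamma B$ with overwhelming probability.*

This applies to $f(x)-C_\emptyset$, which has mean zero, so we may replace $f(x)$ by $C_\emptyset$. The variables $C_A$ with $A\neq\emptyset$ are independent, and $C_A$ is distributed as $X_{N_{|A|}(h)}$. Moreover, $N_j(h)=\Theta(N_j(\lfloor n/2\rfloor))$.

**The standard linearization** Let $\mathcal E_j$ be the family of live sets of size at most $d$ whose trace has $j$ nodes. Set $z_e=1/2$ for $e\in\mathcal E_1$ and for those $e\in\mathcal E_2$ with $c_e>0$, and set $z_e=0$ for all other edges that meet $S$. This defines a point of $P^{\mathrm{LP}}(F)$. Conversely, (1) gives $0\le(z_u+z_v)/2-z_e\le1/2$ for a live edge with trace $\{u,v\}$. Hence $U^{\mathrm{LP}}(F)-C_\emptyset$ lies between

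$$\frac12\sum_{e\in\mathcal E_2}c_e^++\frac12\sum_{v\in S}C_v\quad\text{and}\quad\frac12\sum_{e\in\mathcal E_2}c_e^-+\sum_{v\in S}\Big(|C_v|+\Big|\sum_{e\in\mathcal E_2:\,v\in e}c_e\Big|\Big)+\sum_{j\ge3}\sum_{e\in\mathcal E_j}|c_e|.$$

The first expression has mean $M_{\mathrm{LP}}(F)$. The second has mean $M_{\mathrm{LP}}(F)+O(s\mu_1+\sqrt{s^3\lambda_2}+s^3\lambda_3)$. As $s^2\lambda_2=\Theta(B)$, the error is $O(Bs/n+\sqrt{sB})=o(B)$, and $(\ast)$ applies. From now on let $R\ne\mathrm{LP}$.

**Lower bounds** The right-hand side of (9) has mean $\kappa\binom sk\mu(N_k(h))$. Thus Lemma 3(a)–(d) and $(\ast)$ give the lower bound, except when $R=\mathrm{RI}$ and $m\ll n^{9/4}$. For $k=2$, (10) gives

$$s\lambda_3=O(s/n)\ \text{ if }m\le n^2,\qquad s\lambda_3=\Theta(m/n^{9/4})\ \text{ if }m\ge n^2. \tag{11}$$

In the remaining case, the number of live edges whose trace has at least three nodes is therefore binomial with mean $O(s^3\lambda_3)=o(s^2)$. By the Chernoff bound and $s^2\gg n$, at most $\gamma s^2$ pairs are blocked with overwhelming probability. The set of blocked pairs is independent of the coefficients that make up the $C_A$ with $|A|\le2$. We condition on this set and use Lemma 3(e). The mean of (9) decreases by $O(\gamma s^2\mu_2)=O(\gamma B)$, and $(\ast)$ applies again.

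**Upper bounds** Consider the right-hand side of (7). Its first term has mean $\kappa\binom sk\mu(N_k(h))$. Its second term is a sum of $O(s^{k-1})$ absolute values of centered variables whose variances add up to $O(s^k\lambda_k)$. By the Cauchy–Schwarz inequality, its mean is $O(\sqrt{s^{2k-1}\lambda_k})$. The third term has mean $O(\sum_{j\ne k}s^j\mu_j)$. Both errors are $o(B)$ by Lemma 5. Together with $(\ast)$ and $U^{\mathrm{RI}}\le U^{\mathrm{FL}}$, this gives the upper bound, except when $R=\mathrm{RI}$, $k=2$ and $m\gg n^{9/4}$.

**Reduction to triangle inequalities** In this last case $\lambda_2\to\infty$, and $s\lambda_3\to\infty$ by (11). For $z\in P^{\mathrm{RI}}(F)$ and distinct $u,v\in S$, put $D_{uv}=z_u+z_v-2\bar z_{uv}\ge0$. By (4), $D_{uv}\le1$ whenever $C_{uv}\ne0$. If $\{u,v,w\}$ is the trace of a live edge, then (5) gives $\bar z_{uw}+\bar z_{wv}-z_w\le\bar z_{uvw}\le\bar z_{uv}$, that is,

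$$D_{uv}\le D_{uw}+D_{wv}. \tag{12}$$

Fix $\theta\in(0,\gamma^2]$ with $1/\theta$ an integer, and let $\tilde D_{uv}=\theta\lceil\min\{1,D_{uv}\}/\theta\rceil$. This rounding map is nondecreasing and subadditive, so it preserves (12).

Let $\mathcal D$ be the set of vectors indexed by the pairs in $S$, with entries in $\{0,\theta,\dots,1\}$, that violate an inequality (12) on at most $\theta s^3$ triples. This set is not random. For a grid vector outside $\mathcal D$, the probability that none of its violated triples is the trace of a live edge is at most $\exp(-\theta s^3\nu N_3(h))=e^{-\omega(s^2)}$. There are only $e^{O(s^2)}$ grid vectors. Hence, with overwhelming probability, $\tilde D\in\mathcal D$ for every $z\in P^{\mathrm{RI}}(F)$. Substituting $\bar z_{uv}=(z_u+z_v-D_{uv})/2$ in the objective, we then obtain

$$U^{\mathrm{RI}}(F)-C_\emptyset\le\frac12\max_{D\in\mathcal D}\Big(-\sum_pC_pD_p\Big)+\theta\sum_p|C_p|+\sum_u\Big|\sum_{v\ne u}C_{uv}\Big|+\sum_{|A|\notin\{0,2\}}|C_A|, \tag{13}$$

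where $p$ ranges over the pairs in $S$. The right-hand side is $O(1)$-Lipschitz. By the estimates above, its last three terms have total mean $O(\theta B)+o(B)$. In view of $(\ast)$, it remains to bound the mean of the first term.

**Averaging the triangle inequalities** Write $\mu=\mu(N_2(h))$, so that $s^2\mu=\Theta(B)$. Since $\lambda_2\to\infty$, Lemma 4 gives $\mathbb EC_p^2=O(\mu^2)$. With $w$ ranging over $S\setminus\{u,v\}$, define

$$a_{uv}=\frac{\sum_wC_{uw}^+C_{wv}^+}{(s-2)\mu^2},\qquad b_{uv}=\frac{\sum_w(C_{uw}^-C_{wv}^++C_{uw}^+C_{wv}^-)}{2(s-2)\mu^2}.$$

Each is an average of $s-2$ independent terms, has mean one and variance $O(1/s)$, and is independent of $C_{uv}$. Hence $\Delta=\sum_p|C_p|\,(|a_p-1|+2|b_p-1|)$ has mean $O(B/\sqrt s)$. Collecting the coefficient of each $D_p$ gives the identity

$$\sum_p(C_p^-a_p-2C_p^+b_p)D_p=\frac1{(s-2)\mu^2}\sum_{\{u,v\}}\sum_wC_{uv}^-C_{uw}^+C_{wv}^+\,(D_{uv}-D_{uw}-D_{wv}).$$

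For $D\in\mathcal D$, the last factor is at most one, and it is positive in at most $3\theta s^3$ terms. By the Cauchy–Schwarz inequality, the right-hand side is at most

$$\Xi=\frac1{(s-2)\mu^2}\Big(3\theta s^3\sum_{\{u,v\}}\sum_wC_{uv}^2C_{uw}^2C_{wv}^2\Big)^{1/2},\qquad\text{and}\quad\mathbb E\,\Xi=O(\sqrt\theta\,s^2\mu)=O(\gamma B).$$

Thus $\sum_p(C_p^--2C_p^+)D_p\le\Xi+\Delta$ for all $D\in\mathcal D$. Adding $\sum_pC_p^-D_p\le\sum_pC_p^-$ yields

$$-2\sum_pC_pD_p\le\sum_pC_p^-+\Xi+\Delta .$$

The first term of (13) therefore has mean at most $\frac14\binom s2\mu+O(\gamma B)=M_{\mathrm{RI}}(F)+O(\gamma B)$. □

*Proof of Theorem 1* Assume $\varepsilon<1$, and put $s_-=\lfloor(1-\varepsilon/2)s_R\rfloor$ and $s_+=\lceil(1+\varepsilon/2)s_R\rceil$. Fix a small $\delta>0$. We work on the events of Lemma 7 and of Proposition 1 for $s=s_\pm$ and $\gamma=\delta$.

Let $F$ be a face of dimension $s_\pm$ with a $\delta$-typical vertex. For large $n$ we have $|h-n/2|\le2\delta n$. By Lemma 4 and the definition of $s_R$, it follows that $M_R(F)=((1\pm\varepsilon/2)^k+O(\delta))\Lambda$. Since $B=O(\Lambda)$,

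$$U^R(F)=\big((1\pm\varepsilon/2)^k+O(\delta)\big)\Lambda,\qquad\mathrm{OPT}=(1+O(\delta))\Lambda .$$

We choose $\delta$ so small that $U^R(F)>\mathrm{OPT}$ for all such faces of dimension $s_+$, and $U^R(F)<\mathrm{OPT}$ for all those of dimension $s_-$.

Consider any search tree. Its leaves partition $\{0,1\}^V$. A leaf with a typical vertex has dimension less than $s_+$, since otherwise it would contain a face with bound larger than $\mathrm{OPT}$. At least half of the binary points are typical, so there are at least $2^{n-s_+-1}$ leaves.

On the other hand, at most $2^{n-s_-}$ leaves have dimension at least $s_-$. Every other leaf lies in an internal face of dimension $s_-$. That face has bound at least $\mathrm{OPT}$, so it has no typical vertex. Hence the number of leaves is at most $2^{n-s_-}+2^{(1-\eta)n}\le2^{n-s_-+1}$ for large $n$. Since $s_R\to\infty$, the theorem follows. □

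**Remark 1** The upper bound on the number of leaves uses only inequalities with one neighbor for FL, and with at most two neighbors for RI. The lower bound uses only the points of Lemma 3. Theorem 1 therefore holds for every system that contains the former inequalities and is satisfied by the latter points. In particular:

- Flower inequalities with one neighbor give the same first-order saving as all extended flower inequalities. The latter have the form (2) with $I=\emptyset$ and imply every recursive McCormick relaxation [13, 16].
- In the $q$-separation problem of [9], which allows at most $q$ neighbors, $q=2$ attains $s_{\mathrm{RI}}$.
- The inequalities that acquire the running intersection property only after variables are fixed to one [9, Sect. 5] do not increase $s_{\mathrm{RI}}$. On the face, they have the form (2) with all $w_i\in e_0$.
- For $m\gg n^{9/4}$, adding all spanning-tree inequalities [10] does not increase $s_{\mathrm{RI}}$ either. They take the form (2) when the spanning tree is ordered from a root.

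**Remark 2** The lower bound for RI extends to spatial branching. Suppose that $[0,1]^V$ is covered by full-dimensional subboxes $[l,u]$, and that on each of them the following relaxation has value at most $\mathrm{OPT}$: the convex hulls of the individual monomials over the box, together with the running intersection inequalities in the scaled variables $z_e/\prod_{v\in e}u_v$ of [9, Eq. (7)]. The binary points of a box, if any, are the vertices of a face $F$ contained in it. Every $z\in P^{\mathrm{RI}}(F)$ is feasible for the relaxation of the box, because the scaling factor is one on live sets and $z_e=0$ on the others. Hence $U^{\mathrm{RI}}(F)\le\mathrm{OPT}$, and the count of leaves above applies to the boxes.

## 6 Stronger cuts, the root gap, and sparse instances

### 6.1 Cuts on a bounded number of variables

Fix $t\ge d$ and consider the following form of the Sherali–Adams relaxation [17]. A point $z$ lies in $P^t(F)$ if there are probability distributions $\pi_W$ on $\{0,1\}^W$, for $W\subseteq V$ with $|W|\le t$, that have consistent marginals, respect the fixings of $F$, and satisfy $z_e=\pi_e(1,\dots,1)$. This relaxation implies the complete edge relaxation [8]. It also implies every inequality that is valid on $F$ and whose monomials involve at most $t$ nodes in total.

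**Theorem 2** *Suppose that the effective degree is $k$, and fix $t\ge d$. With high probability, every search tree for $P^t$ has saving at most $t\,s_{\mathrm{FL}}$.*

*Proof* We use the standard device of perturbing the uniform distribution by parity functions. Let $\rho=1/\binom tk$. On the free variables in $W$, let $\pi_W$ have density

$$1+\rho\sum_{T\subseteq W\cap S,\ |T|=k}\operatorname{sgn}(C_T)\prod_{v\in T}(2x_v-1)$$

with respect to the uniform distribution. These densities are nonnegative and have consistent marginals. A live edge whose trace $T$ has $k$ nodes receives the value $2^{-k}(1+\rho\operatorname{sgn}C_T)$, and live edges with equal traces receive equal values. Therefore the bound $U^t(F)$ satisfies

$$U^t(F)-C_\emptyset\ge2^{-k}\sum_{|T|=k}(C_T+\rho|C_T|)-\sum_{|A|\notin\{0,k\}}|C_A|.$$

For $s=\Theta(\sigma_k)$ and $h\ge n/4$, the right-hand side has mean $\kappa\binom sk\mu(N_k(h))-o(B)$ with $\kappa=2^{1-k}\rho$. By $(\ast)$, the lower bound of Proposition 1 holds with this $\kappa$. Since $U^t$ does not increase on subfaces, the lower bound on the number of leaves in the proof of Theorem 1 applies. The saving is thus at most $(1+o(1))\big(2^{k-2}\binom tk\big)^{1/k}s_{\mathrm{FL}}$. Finally, $2^{k-2}\binom tk\le t^k/2$ because $k!\ge2^{k-1}$. □

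### 6.2 The root gap

**Proposition 2** *If $m\gg n^{d-1}$, then the fractions of the root gap of the standard linearization that are closed by flower inequalities and by running intersection inequalities converge in probability to*

$$1-\frac d{2(d-1)}\qquad\text{and}\qquad1-\frac d{3(d-1)},$$

*respectively.*

*Proof* Apply (7) and (9) with $S=V$ and $k=d$. At the root, MG coincides with LP. By Chebyshev's inequality, $\sum_{|T|=d}c_T^\pm/m\to1/4$ in probability. All other terms have expected absolute value $O(\sqrt{n^{d-1}m}+m/n)=o(m)$. Hence the root bounds for LP, FL and RI, divided by $m/4$, converge in probability to $1-1/d$, $1/2$ and $1/3$. By Lemma 7, $\mathrm{OPT}/m\to0$ in probability. □

For $d=3$ and $m\gg n^2$, the two fractions are $1/4$ and $1/2$, regardless of the density. Over the same densities, the ratio $s_{\mathrm{RI}}/s_{\mathrm{FL}}$ takes the values $1$, $\sqrt2$ and $(3/2)^{1/3}$ in turn.

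### 6.3 Sparse instances

**Proposition 3** *If $m=O(n)$, then the ratio between the minimum numbers of leaves of search trees for LP and for RI is bounded in probability.*

*Proof* Let $W$ be the union of the edges that share at least two nodes with another edge. The expected number of such pairs of edges is $O(n^2(m/n^2)^2)=O(1)$, so $|W|$ is bounded in probability. Take a search tree for RI, and below each leaf branch on all free variables in $W$. At a new leaf, (1) fixes every variable that occurs in a running intersection inequality to its value at a binary solution. These inequalities are then redundant, so $U^{\mathrm{LP}}=U^{\mathrm{RI}}\le\mathrm{OPT}$ there. Deleting the descendants of all faces with $U^{\mathrm{LP}}\le\mathrm{OPT}$ gives a search tree for LP with at most $2^{|W|}$ times as many leaves. □

We close with the limits of this analysis. It is asymptotic, so it does not predict the percentages observed in [9], where the random instances have $n\le30$. It does not cover side constraints, range reduction, or branching on general disjunctions. We have also not determined the constants when $m$ is of the order of an endpoint in (3) or, for running intersection inequalities, of order $n^{9/4}$.
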